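# SHARP LARGE-SAMPLE ORDERS OF CATEGORY-MERGING MONTE CARLO STRATEGIES FOR A CUMULATIVE PROBIT MODEL

Claude

*Autonomous unpublished manuscript*

The HPX-DA-MH procedure for the cumulative probit model merges two adjacent categories, runs parameter-expanded data augmentation for the merged model, and applies a Metropolis correction. We determine how many iterations it needs, and how far other choices of merging can improve it. We assume bounded covariates of full rank, a parameter drawn from the truncated standard normal prior, and a start from the posterior. The sample size tends to infinity first, and the number $c$ of categories second. With a fixed number of covariates, the procedure needs order $c^4$ iterations, and the best selection probabilities give $c^{7/2}$. Every random-scan procedure of this type needs at least order $c^{3/2}$, whichever adjacent categories it merges, and a nested merging attains this order. For fixed $c\ge4$ and $p$ covariates in the unit ball, every such procedure leaves a ratio of thresholds frozen for $e^{o(p)}$ iterations.

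*Key words and phrases:* Convergence complexity, data augmentation, local degeneracy, Markov chain Monte Carlo, ordinal probit model.

## 1. Introduction

The cumulative probit model relates an ordinal response $y\in\{1,\dots,c\}$ to a covariate $x\in\mathbb R^p$ through

$$P(y\le j\mid x)=\Phi(\alpha_j+\beta^\top x),\qquad 0=\alpha_1<\alpha_2<\dots<\alpha_{c-1}<\alpha_c=\infty. \tag{1.1}$$

With $n$ observations, the data-augmentation (DA) procedure of Albert and Chib (1993) moves the thresholds by $O(1/n)$, while their posterior spread has order $n^{-1/2}$. Parameter expansion (PX-DA; Liu and Sabatti (2000)) repairs the common scale of the thresholds but not their ratios (Kamatani (2014b)).

Kamatani (2014c) proposed a remedy that needs no tuning. His hybrid PX-DA Metropolis-Hastings (HPX-DA-MH) procedure deletes a random threshold and uses PX-DA for the resulting model as a proposal. He proved that it is locally non-degenerate, and suggested that it is locally consistent in the sense of Kamatani (2014a). Both properties are qualitative, and concern fixed $c$ and $p$. Since the procedure is meant for the case in which there are too many categories for PX-DA, its dependence on $c$ matters.

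We study all *merging procedures*. These may delete any set of thresholds, chosen afresh at each iteration with probabilities that may depend on the data. We keep the model, the prior and the posterior start of Kamatani (2014c), and let $n\to\infty$ and then $c\to\infty$. Theorem 3.1 gives matching upper and lower bounds on the number of iterations needed to estimate posterior expectations on the scale $n^{-1/2}$.

| Procedure | Order |
|---|---|
| HPX-DA-MH | $c^4$ |
| Best procedure deleting at most one threshold | $c^{7/2}$ |
| Best merging procedure | $c^{3/2}$ |

The last order is attained by merging all categories above a random level. Theorem 4.1 shows that no choice of merging avoids an exponential cost in $p$, for covariates in the unit ball.

The following heuristic explains the exponent 4. A central category of width $\Delta$ has posterior uncertainty $(\Delta/n)^{1/2}$ in its width, and the proposal changes this width by about $n^{-1/2}$. It is therefore accepted with probability about $\Delta^{1/2}$, and the mean squared displacement is $\Delta^{3/2}/n$. Under the prior the narrowest category has $\Delta\approx c^{-2}$, and its thresholds are selected about once in $c$ iterations.

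Quantitative bounds for DA in probit regression were obtained by Qin and Hobert (2019), Lee and Zhang (2024) and Ascolani and Zanella (2025). They concern the regression coefficients, not unknown thresholds. Kamatani (2013) measured slow procedures by an order in $n$, and our order in $c$ is modelled on his. We know of no earlier bound in $c$ or $p$ for merging procedures.

Section 2 collects inequalities for log-concave densities and reversible chains. Section 3 identifies the large-sample limit of a merging procedure and proves the three orders. Section 4 treats many covariates, and Section 5 discusses the scope of the results.

## 2. Some variance inequalities

In Subsections 2.1 and 2.2, $\nu=e^{-V}$ is an unnormalized density on a Euclidean space, where $V$ is smooth and $\mathrm{Id}\le V''\le\Lambda\,\mathrm{Id}$. For a bounded measurable $f$ and a vector $u$, put

$$\operatorname{Var}_\nu f=\inf_{m\in\mathbb R}\int(f-m)^2\nu,\qquad \operatorname{Var}_u f=\int(f-E_uf)^2\nu,$$

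where $E_u$ is the conditional expectation on lines parallel to $u$.

### 2.1. Resampling along lines

For coordinate directions, the next lemma is a variance form of bounds of Ascolani *et al.* (2024) and Power (2026). We need linearly dependent directions. The proof uses Hörmander's $L^2$ duality method, as in Cordero-Erausquin *et al.* (2004).

**LEMMA 2.1.** *If $\mu_i\ge0$ and $A:=\sum_i\mu_iu_iu_i^\top\ge T^{-1}\mathrm{Id}$, then*
$$\operatorname{Var}_\nu f\le\Lambda T\sum_i\mu_i\|u_i\|^2\operatorname{Var}_{u_i}f .$$

PROOF. By rescaling, assume $\|u_i\|=1$. Let $\partial_i$ be the derivative along $u_i$, and put $L_i=-\partial_i^2+(\partial_iV)\partial_i$ and $L=\sum\mu_iL_i$. For $g\in C_c^\infty$, integration by parts gives
$$\int L_ig\,L_jg\,\nu=\int\{(\partial_i\partial_jg)^2+(u_i^\top V''u_j)\,\partial_ig\,\partial_jg\}\nu .$$
Therefore
$$\begin{aligned}\int(Lg)^2\nu&\ge\int\{\operatorname{tr}(Ag''Ag'')+\|A\nabla g\|^2\}\nu\\&\ge\frac1T\sum_i\mu_i\int\{\|g''u_i\|^2+(\partial_ig)^2\}\nu\ \ge\ \frac1{\Lambda T}\sum_i\mu_i\int(L_ig)^2\nu .\end{aligned}$$
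Since $E_{u_i}L_ig=0$, Schwarz's inequality yields
$$\Big(\int f\,Lg\,\nu\Big)^2\le\Lambda T\Big(\sum_i\mu_i\operatorname{Var}_{u_i}f\Big)\int(Lg)^2\nu .$$

It remains to see that the functions $Lg$ are dense among the mean-zero elements of $L^2(\nu)$. If $f_0$ is orthogonal to all of them, then $f_0$ is smooth and $Lf_0=0$ by elliptic regularity. For standard cutoffs $\chi\uparrow1$,
$$\int\|A^{1/2}\nabla(\chi f_0)\|^2\nu=\int f_0^2\|A^{1/2}\nabla\chi\|^2\nu\to0,$$
so $f_0$ is constant. $\square$

### 2.2. Short jumps

Put
$$D(u)=\int\{f(h+u)-f(h)\}^2\min\{\nu(h),\nu(h+u)\}\,dh .$$
Part (i) below is a version of the spectral gap bound for random walk Metropolis (compare Andrieu *et al.* (2024)).

**LEMMA 2.2.**

(i) *If $0<\|u\|\le1$, then $\|u\|^2\operatorname{Var}_uf\le8e^{\Lambda/2}\sup_{|s|\le1}D(su)$.*

(ii) *For all $u,v$, we have $D(u)\le4e^{\Lambda\|v\|^2/2}\{D(u/2+v)+D(u/2-v)\}$.*

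PROOF. (i) Let $\sigma=\|u\|$. On each line parallel to $u$, use an arclength coordinate $r$ with the mode of $\nu$ at $0$. Let $\bar f(r)$ be the Lebesgue average of $f$ over $[r-\sigma,r]$ if $r\ge\sigma/2$, over $[r,r+\sigma]$ if $r\le-\sigma/2$, and over $[-\sigma/2,\sigma/2]$ otherwise.

This interval lies between $0$ and $r$ or inside $[-1,1]$, so $\nu\ge e^{-\Lambda/2}\nu(r)$ on it. Integrating over all lines,
$$\int(f-\bar f)^2\nu\le e^{\Lambda/2}\int_{-1}^1D(su)\,ds,\qquad\int(\bar f')^2\nu\le2e^{\Lambda/2}\sigma^{-2}D(u).$$
On each line $\nu$ has Poincaré constant at most 1, since $V''\ge1$ (Brascamp and Lieb (1976)). Hence $\operatorname{Var}_uf\le2\int(f-\bar f)^2\nu+2\int(\bar f')^2\nu$, and (i) follows.

(ii) Let $m=h+u/2$. Since $\nu(m+v)\nu(m-v)\ge e^{-\Lambda\|v\|^2}\nu(m)^2$, at least one of the points $m\pm v$ has density at least $e^{-\Lambda\|v\|^2/2}\min\{\nu(h),\nu(h+u)\}$. Split $f(h+u)-f(h)$ at that point, bound the result by the sum over both signs, and integrate in $h$. $\square$

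### 2.3. Empirical means

Let $(h_m)$ be a stationary $\pi$-reversible chain with kernel $P$, and put $\mathcal E(f)=\langle f,f-Pf\rangle_\pi$. The assumption in (ii) below is a weak Poincaré inequality; see Andrieu *et al.* (2022) for its use in MCMC.

**LEMMA 2.3.**

(i) *For $f\in L^2(\pi)$, $\mathbb E\{f(h_m)-f(h_0)\}^2\le m\,\mathbb E\{f(h_1)-f(h_0)\}^2$.*

(ii) *If $\operatorname{Var}_\pi f\le T\mathcal E(f)+\delta$ whenever $|f|\le1$, then for $|\psi|\le1$,*
$$\mathbb E\Big\{\frac1M\sum_{m=0}^{M-1}\psi(h_m)-\pi(\psi)\Big\}^2\le2(2T/M)^{1/2}+2\delta^{1/2}.$$

PROOF. Part (i) follows from the spectral theorem, since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$.

For (ii), put $f_l=l^{-1}\sum_{m<l}P^m\psi$. Then $|f_l|\le1$ and $f_l-Pf_l=(\psi-P^l\psi)/l$, so $\mathcal E(f_l)\le2/l$. Expanding the square, the left side is at most
$$\frac2{M^2}\sum_{l=1}^Ml\operatorname{Cov}_\pi(\psi,f_l)\le\frac2{M^2}\sum_{l=1}^Ml\,(2T/l+\delta)^{1/2}.\qquad\square$$

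## 3. Application to a cumulative probit model

### 3.1. The model and the merging procedures

Let $J=\{2,\dots,c-1\}$ and $\theta=((\alpha_j)_{j\in J},\beta)$. The covariate law $G$ has compact support, and $\Sigma=\int xx^\top G(dx)$ is nonsingular. In this section $p$ and $G$ are fixed. The prior is the standard normal distribution truncated to the ordering in (1.1). Thus $\beta$ is standard normal, and independently $\alpha_2,\dots,\alpha_{c-1}$ are the order statistics of $c-2$ half-normal variables.

Write $z=\varepsilon-\beta^\top x$ with $\varepsilon\sim N(0,1)$, so that $y=j$ when $\alpha_{j-1}<z\le\alpha_j$, where $\alpha_0=-\infty$. For $S\subset J$, the *merged model* $\mathcal M_S$ retains only $\alpha_1$ and the thresholds $\alpha_j$ with $j\in S$. Its response $y_S$ records which of the resulting intervals contains $z$, and its prior is again truncated standard normal. Let $r_S$ be the likelihood of the full model divided by that of $\mathcal M_S$.

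Given observations $(x^i,y^i)_{i\le n}$, the *$S$-step* from $\theta$ is as follows.

1. Draw $z^i\sim N(-\beta^\top x^i,1)$, truncated to the interval given by $y_S^i$.
2. Draw $\theta^*=((\alpha_j^*)_{j\in S},\beta^*)$ from its conditional distribution in $\mathcal M_S$ given $(x^i,y_S^i,z^i)_{i\le n}$.
3. Draw $\gamma>0$ with $\gamma^2\sim\mathrm{Gamma}\big(\tfrac12(n+|S|+p),\ \tfrac12\{\sum_i(z^i+\beta^{*\top}x^i)^2+|\theta^*|^2\}\big)$.
4. Form $\tilde\theta$ from $\gamma\theta^*$ and the unchanged $\alpha_j$, $j\notin S$. Reject it if it violates the ordering. Otherwise accept it with probability $\min\{1,r_S(\tilde\theta)/r_S(\theta)\}$.

A *merging procedure* draws $S$ independently at each iteration and performs the $S$-step. The selection probabilities may depend on the data, provided that under each $\theta$ they converge in probability to limits $w_S=w_S(\theta)$. The procedure is *single-deletion* if it uses only $J$ and the sets $J\setminus\{k\}$. The HPX-DA-MH procedure selects these $c-1$ sets uniformly.

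Let $\hat\theta_n$ be the maximum likelihood estimator. Under $\mathbb P_n$, the data follow the prior predictive distribution and the chain $\theta_0,\theta_1,\dots$ starts from the posterior. Put $\vartheta_m=\sqrt n(\theta_m-\hat\theta_n)$, and let $\Pi_n$ be the posterior law of $\sqrt n(\theta-\hat\theta_n)$. Define
$$\mathcal R_c(M)=\sup_\psi\,\limsup_{n\to\infty}\,\mathbb E_n\Big\{\frac1M\sum_{m=0}^{M-1}\psi(\vartheta_m)-\Pi_n(\psi)\Big\}^2,$$
where $\psi$ ranges over continuous functions with $|\psi|\le1$.

**DEFINITION 3.1 (Order).** *A sequence of procedures indexed by $c$ has order at most $T_c$ if $\mathcal R_c(M_c)\to0$ whenever $M_c/T_c\to\infty$. It has order at least $T_c$ if $\liminf_c\mathcal R_c(M_c)>0$ whenever $M_c/T_c\to0$. It has order $T_c$ if both hold.*

We construct two further procedures. Put
$$\Delta_k=\alpha_{k+1}-\alpha_k,\qquad\tau_k=\min\{1,\Delta_{k-1},\Delta_k\},\qquad\sigma_k=e^{2\alpha_{k+1}^2/3}\Big(\frac1{\alpha_k}-\frac1{\alpha_{k+1}}\Big).$$
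The *weighted procedure* is single-deletion, with
$$w_J=\frac1{2(c-1)},\qquad w_{J\setminus\{k\}}=\frac1{2(c-1)}+\frac{\tau_k^{-3/4}}{2\sum_{j\in J}\tau_j^{-3/4}}. \tag{3.1}$$
The *nested procedure* uses the sets $S_k=\{2,\dots,k\}$, with
$$w_J=\frac12,\qquad w_{S_k}=\frac{\Delta_k^{-1/2}+\sigma_k}{2\sum_{j=2}^{c-2}(\Delta_j^{-1/2}+\sigma_j)}\quad(2\le k\le c-2). \tag{3.2}$$
In both cases the weights are evaluated once, at $\hat\theta_n$.

**THEOREM 3.1.** *In the above setting, the following hold as $c\to\infty$.*

(i) *The HPX-DA-MH procedure has order $c^4$.*

(ii) *Every sequence of single-deletion procedures has order at least $c^{7/2}$. The weighted procedure has order $c^{7/2}$.*

(iii) *Every sequence of merging procedures has order at least $c^{3/2}$. The nested procedure has order $c^{3/2}$.*

The proof occupies the rest of this section. The positive constants $C$ and $\kappa$ may change from line to line. They depend only on $G$ and $\beta$, and can be chosen uniformly for bounded $\beta$. In particular, $C$ and $1/\kappa$ are $O_{\mathbb P}(1)$ under the prior as $c\to\infty$.

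### 3.2. The limit chain

Fix $c$ and $\theta$. Write tangent vectors as $v=(a,b)$, with $a=(a_j)_{j\in J}$ and $a_1=0$. Let $I_S$ be the Fisher information of $\mathcal M_S$ as a model for the whole of $\theta$, and put
$$I=I_J,\qquad\|v\|^2=v^\top Iv,\qquad\pi=N(0,I^{-1}).$$
The matrix $I$ is nonsingular, and by the Bernstein-von Mises theorem $\Pi_n\to\pi$ in total variation, in probability under $\theta$ (Kamatani (2014c), Lemma 3.7; van der Vaart (1998), Chapter 10).

Let $g$ be Lipschitz, with $g(0)=0$ and $g(\alpha_j)=a_j$ for $j\in S$. Integration over each merged category shows that the score of $\mathcal M_S$ in the direction $v$ is
$$\mathbb E[\,g'(z)-\varepsilon\{g(z)+b^\top x\}\mid x,y_S\,]. \tag{3.3}$$
For $\eta=(t,b)\in\mathbb R\times\mathbb R^p$, put
$$u_S=((\alpha_j1_{\{j\in S\}})_{j\in J},\,0),\qquad B_S\eta=tu_S+(0,b).$$
Let $\zeta=(1-\varepsilon z,-\varepsilon x)$ and $\Gamma=\mathbb E\zeta\zeta^\top$. Then
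$$\eta^\top\zeta=t(1-\varepsilon^2)-\varepsilon(b-t\beta)^\top x,\qquad\eta^\top\Gamma\eta=2t^2+(b-t\beta)^\top\Sigma(b-t\beta). \tag{3.4}$$
By (3.3) with $g(z)=tz$, the score of $\mathcal M_S$ in the direction $B_S\eta$ is $\eta^\top\mathbb E[\zeta\mid x,y_S]$. Hence $H_S:=B_S^\top I_SB_S\le\Gamma$.

Let $(Z_S)_{S\subset J}$ be a centered Gaussian family with the joint covariance of the scores of the models $\mathcal M_S$. Put $h_0=-I^{-1}Z_J$ and $\Xi_S=Z_S+I_Sh_0$. Each score is a conditional expectation of the full score, so $\operatorname{Cov}(Z_S,Z_J)=I_S$. Thus $h_0\sim\pi$ is independent of $\Xi=(\Xi_S)$, and $\Xi_J=0$. Define
$$l_S(h)=\Xi_S^\top h-\tfrac12h^\top I_Sh,\qquad U_S(h)=B_S^\top(\Xi_S-I_Sh).$$

Given $\Xi$, the *limit chain* $(h_m)$ moves from $h$ as follows. It selects $S$ with probability $w_S$ and draws $\eta$ from the density $q_S(h,\cdot)$ of
$$N(\Gamma^{-1}U_S(h),\ \Psi_S),\qquad\Psi_S=2\Gamma^{-1}-\Gamma^{-1}H_S\Gamma^{-1}. \tag{3.5}$$
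It accepts $h'=h+B_S\eta$ with probability $\min\{1,\exp[(l_J-l_S)(h')-(l_J-l_S)(h)]\}$. We write $\mathbb E_\theta$ for expectation over $\Xi$ and this chain.

**LEMMA 3.1 (Large-sample limit).** *For every $M$, conditionally on $\theta_0=\theta$, the vector $(\vartheta_0,\dots,\vartheta_M)$ converges in law to $(h_0,\dots,h_M)$.*

PROOF. Given $\theta_0=\theta$, the observations are i.i.d. under $\theta$. The normalized scores and $\vartheta_0$ therefore converge jointly to $(Z_S)$ and $h_0$. Define $\Xi_n$, $l_{n,S}$ and $U_{n,S}$ from them by the formulas above.

The cell probabilities are smooth and bounded below near $\theta$, uniformly on the support of $G$. So the log likelihood of $\mathcal M_S$ at $\hat\theta_n+h/\sqrt n$ is $l_{n,S}(h)+o_{\mathbb P}(1)$ up to an additive constant, and the same expansion holds for its gradient. These estimates and those below are uniform for bounded $h$.

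Perform the $S$-step from $\theta'=\hat\theta_n+h/\sqrt n$, and let $\varepsilon^i=z^i+\beta'^\top x^i$. Every merged category contains order $n$ latent variables, whose densities are bounded below near its finite endpoints. Both $\alpha_j^*$ and $\alpha_j'$ lie between the same two consecutive latent variables. Hence $\alpha_j^*-\alpha_j'=O_{\mathbb P}(1/n)$. The normal and gamma draws give
$$\sqrt n(\beta^*-\beta')=-\Sigma^{-1}n^{-1/2}\sum_i\varepsilon^ix^i+N_1+o_{\mathbb P}(1),$$
$$\sqrt n(\gamma-1)=\tfrac12n^{-1/2}\sum_i\{1-(\varepsilon^i)^2\}+N_2+o_{\mathbb P}(1),$$
with independent $N_1\sim N(0,\Sigma^{-1})$ and $N_2\sim N(0,1/2)$.

By (3.4), the proposed local increment is thus $B_S\eta+o_{\mathbb P}(1)$, where $\eta$ is $\Gamma^{-1}n^{-1/2}\sum_i\zeta^i$ plus independent $N(0,\Gamma^{-1})$ noise. Given the data, the $\zeta^i$ are independent with bounded fourth moments. Their normalized sum has conditional mean $U_{n,S}(h)+o_{\mathbb P}(1)$ and conditional covariance $\Gamma-H_S+o_{\mathbb P}(1)$. Lyapunov's theorem gives (3.5), and the likelihood expansion gives the acceptance probability.

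Consequently the bounded Lipschitz distance between the true kernel and the limit kernel with $\Xi=\Xi_n$ tends to zero in probability, locally uniformly in $h$. The limit kernel is weakly continuous in $(\Xi,h)$, so the claim follows by induction on $M$. $\square$

By dominated convergence,
$$\mathcal R_c(M)=\sup_\psi\mathbb E\Big\{\frac1M\sum_{m=0}^{M-1}\psi(h_m)-\pi(\psi)\Big\}^2, \tag{3.6}$$
where $\mathbb E$ also integrates $\theta$ over the prior.

**LEMMA 3.2 (Accepted moves).**

(i) *Given $\Xi$, the limit chain is $\pi$-reversible. An accepted $S$-step $(h,\eta)$ has sub-probability density*
$$\min\{\pi(h)q_S(h,\eta),\ \pi(h')q_S(h',-\eta)\},\qquad h'=h+B_S\eta .$$

(ii) *After integrating out $\Xi$ and $h_0$, the proposal $\eta$ has law $N(0,2\Gamma^{-1})$. Given $\eta$, it is accepted with probability $2\Phi(-s/2)\le e^{-s^2/8}$, where $s\ge0$ and $s^2=(B_S\eta)^\top(I-I_S)B_S\eta$.*

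PROOF. (i) Put $\xi=\eta-\Gamma^{-1}U_S(h)$ and $\xi'=\eta+\Gamma^{-1}U_S(h')$. Since $U_S(h')=U_S(h)-H_S\eta$, we have $\xi'+\xi=\Psi_S\Gamma\eta$ and $\xi'-\xi=\Gamma^{-1}(2U_S(h)-H_S\eta)$. Hence
$$\log\frac{q_S(h,\eta)}{q_S(h',-\eta)}=\tfrac12(\xi'+\xi)^\top\Psi_S^{-1}(\xi'-\xi)=l_S(h')-l_S(h).$$
As $\pi\propto e^{l_J}$, this gives the stated density, which is symmetric under $(h,\eta)\mapsto(h',-\eta)$.

(ii) We have $U_S(h_0)=B_S^\top Z_S\sim N(0,H_S)$, which gives the law of $\eta$. The log acceptance ratio is $(Z_J-Z_S)^\top B_S\eta-s^2/2$. The vector $Z_J-Z_S\sim N(0,I-I_S)$ is independent of $Z_S$, and hence of $\eta$. So the log ratio is conditionally $N(-s^2/2,s^2)$, and a Gaussian integral finishes the proof. $\square$

*Remark 1.* Only the reversibility of the limit chain is used below. We do not need the $S$-step to be exactly invariant for finite $n$.

### 3.3. The Fisher information and the prior

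The next lemma controls the information uniformly in the number and the positions of the thresholds.

**LEMMA 3.3 (Information bounds).** *Let $v=(a,b)$.*

(i) *We have $|b|\le C\|v\|$, and for every $j\in J$,*
$$\frac{a_j^2}{\alpha_j}\le\sum_{k=1}^{j-1}\frac{(a_{k+1}-a_k)^2}{\Delta_k}\le Ce^{\alpha_j^2/2+C\alpha_j}\|v\|^2 .$$

(ii) *If $g$ is Lipschitz, vanishes on $(-\infty,0]$ and satisfies $g(\alpha_j)=a_j$ for all $j\in J$, then*
$$\|v\|^2\le C|b|^2+C\int_0^\infty(g'^2+g^2)\,e^{-z^2/2+Cz}\,dz .$$

PROOF. Part (ii) follows from (3.3) and Jensen's inequality.

For (i), fix $x$ and put $m=\beta^\top x$ and $\phi=\Phi'$. Let $s(z)$ be the score in the direction $v$ for the category containing $z$. Put $Q=\int s(z)^2\phi(z+m)\,dz$, so that $\int Q\,dG=\|v\|^2$. Define
$$g(z)=\frac1{\phi(z+m)}\int_{-\infty}^zs(r)\phi(r+m)\,dr .$$
At $z=\alpha_k$ the integral is the derivative of $\Phi(\alpha_k+\beta^\top x)$ along $v$. Hence $g(\alpha_k)=a_k+b^\top x$.

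The score has mean zero, so Schwarz's inequality gives, for $z\ge0$,
$$g(z)^2\le Q\,\frac{1-\Phi(z+m)}{\phi(z+m)^2}\le\frac{CQ}{\phi(z+m)} .$$
In particular $(b^\top x)^2\le CQ$. Since $g'=s+(z+m)g$, we also have
$$\sum_{k<j}\frac{(a_{k+1}-a_k)^2}{\Delta_k}\le\int_0^{\alpha_j}g'^2\,dz\le CQe^{\alpha_j^2/2+C\alpha_j}.$$
Integrate both bounds over $x$. The remaining inequality in (i) is Schwarz's. $\square$

For the prior we use the representation of uniform spacings
$$2\Phi(\alpha_{k+1})-2\Phi(\alpha_k)=E_k\Big/\sum_{j=1}^{c-1}E_j\qquad(1\le k\le c-1),$$
with i.i.d. standard exponential $E_k$. Let $W=\{k:c/4\le k\le3c/4\}$. By the law of large numbers, with probability tending to one, $\Delta_k\ge E_k/(2c)$ for all $k$, and
$$\alpha_k,\alpha_{k+1}\in[1/4,2],\qquad E_k/(2c)\le\Delta_k\le CE_k/c\qquad(k\in W). \tag{3.7}$$

**LEMMA 3.4 (Spacings).** *Under the prior,*
$$\sum_k\Delta_k^{-1/2}=O_{\mathbb P}(c^{3/2}),\quad\sum_k\tau_k^{-3/4}=O_{\mathbb P}(c^{7/4}),\quad\sum_k\tau_k^{-3/2}=O_{\mathbb P}(c^3),$$
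$$\sum_{k\in J}\alpha_k^{-1/2}e^{\alpha_k^2/3}=O_{\mathbb P}(c),\qquad e^{2\alpha_{c-1}^2/3}+\sum_{k=2}^{c-2}\sigma_k=O_{\mathbb P}(c^{4/3}).$$

PROOF. The first two bounds hold because $\mathbb EE_k^{-s}<\infty$ for $s<1$. For the third, $\min_kE_k>\delta/c$ with probability at least $1-\delta$, and $\mathbb E[E_k^{-3/2};E_k>\delta/c]\le2(c/\delta)^{1/2}$. The fourth holds because $r^{-1/2}e^{r^2/3}$ is integrable under the half-normal law.

Finally, $\mathbb P(\alpha_{c-1}>r)\le ce^{-r^2/2}$ and $1/\alpha_2=O_{\mathbb P}(c)$. With probability tending to one some threshold lies in $[1,2]$, and then telescoping gives $\sum\sigma_k\le e^{8/3}/\alpha_2+e^{2\alpha_{c-1}^2/3}$. $\square$

### 3.4. Lower bounds

We consider linear forms $\ell(v)$ that depend only on $a$. Let $\|\ell\|_*=\sup_{v\ne0}|\ell(v)|/\|v\|$, which is the standard deviation of $\ell$ under $\pi$. Put
$$\mathcal D(\ell)=\sum_{S\ne\emptyset}w_S\frac{\ell(u_S)^2}{\|u_S\|^3},\qquad\mathcal N(\ell)=\frac1{M_c}\sum_{m=0}^{M_c-1}\mathbb E_\theta\min\{1,|\ell(h_m)-\ell(h_0)|\}.$$

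**LEMMA 3.5 (Slow linear forms).**

(i) *For any two such forms, possibly depending on $\theta$,*
$$\mathcal N(\ell)\le2\|\ell-\tilde\ell\|_*+C\{M_c\,\mathcal D(\tilde\ell)\}^{1/2}.$$

(ii) *Suppose that nonrandom forms $\ell_c$ satisfy $\mathbb E\mathcal N(\ell_c)\to0$ and $\liminf_c\mathbb P(\|\ell_c\|_*\ge\delta)>0$ for some $\delta>0$. Then $\liminf_c\mathcal R_c(M_c)>0$.*

PROOF. (i) We have $\|B_S\eta\|^2\le s^2+\eta^\top\Gamma\eta$. By Lemma 3.2 (ii), an accepted $\eta$ therefore has sub-probability density at most $C\exp(-\|B_S\eta\|^2/8)$.

By Lemma 3.3, $|b|\le C\|B_S\eta\|$ and $\|(0,b)\|\le C|b|$. Hence $\|B_S\eta\|^2\ge\kappa(t^2\|u_S\|^2+|b|^2)$. An accepted step changes $\tilde\ell$ by $t\tilde\ell(u_S)$, and integration gives
$$\mathbb E_\theta\{\tilde\ell(h_1)-\tilde\ell(h_0)\}^2\le C\mathcal D(\tilde\ell).$$
Now apply Lemma 2.3 (i) conditionally on $\Xi$, and use $h_m\sim\pi$ to bound the contribution of $\ell-\tilde\ell$.

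(ii) Take $\psi=\sin\ell_c$ in (3.6). Then $\pi(\psi)=0$, and the empirical mean differs from $\psi(h_0)$ by $o(1)$ in $L^2$. But $\mathbb E\psi(h_0)^2=\frac12\mathbb E(1-e^{-2\|\ell_c\|_*^2})$ stays away from zero. $\square$

**PROPOSITION 3.1.** *The lower bounds in Theorem 3.1 hold.*

PROOF. We work on the event (3.7). Say that $S$ *cuts* $k$ if it contains exactly one of $k$ and $k+1$. Lemma 3.3 (i) gives
$$\|u_S\|^2\ge\kappa\sum_{k\in W:\ S\text{ cuts }k}\Delta_k^{-1}. \tag{3.8}$$

*Parts (i) and (ii).* Let $q_1<q_2$ be the tertiles of the half-normal law, and take
$$\ell_c(v)=a_{\lfloor2c/3\rfloor}/q_2-a_{\lfloor c/3\rfloor}/q_1 .$$
Apply Lemma 3.3 (ii) with a fixed $g$ that equals 0 near $q_1$ and 1 near $q_2$. This shows that $\|\ell_c\|_*\ge\kappa$ with probability tending to one.

Fix $0<\delta<1/12$, and put $W_i=\{k:|k-ic/3|\le\delta c\}\subset W$ for $i=1,2$. For nonempty sets $W_i'\subset W_i$, let
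$$\tilde\ell(v)=\frac1{|W_2'|}\sum_{k\in W_2'}\frac{a_k}{\alpha_k}-\frac1{|W_1'|}\sum_{k\in W_1'}\frac{a_k}{\alpha_k}.$$
With probability tending to one, $|\alpha_k-q_i|\le C\delta$ on $W_i$. For $j,k\in W$, Lemma 3.3 (i) gives $|a_k|\le C\|v\|$ and $|a_k-a_j|\le C|\alpha_k-\alpha_j|^{1/2}\|v\|$. Hence $\|\ell_c-\tilde\ell\|_*\le C\delta^{1/2}$.

We have $\tilde\ell(u_J)=0$. Also $|\tilde\ell(u_{J\setminus\{k\}})|$ equals $1/|W_i'|$ for $k\in W_i'$, and vanishes for all other $k$. For a single-deletion procedure, (3.8) thus yields
$$\mathcal D(\tilde\ell)\le C\sum_{i=1}^2\frac1{|W_i'|^2}\sum_{k\in W_i'}w_{J\setminus\{k\}}\Delta_k^{3/2}.$$

For HPX-DA-MH, let $W_i'$ consist of the index in $W_i$ with the smallest $E_k$. Its gap is $O_{\mathbb P}(c^{-2})$ and its weight is $1/(c-1)$, so $\mathcal D(\tilde\ell)=O_{\mathbb P}(c^{-4})$.

For arbitrary weights, let $W_i'=\{k\in W_i:E_k\le1\}$. This set has at least $\delta c$ elements with probability tending to one. Since the weights sum to one, $\mathcal D(\tilde\ell)=O_{\mathbb P}(c^{-7/2})$.

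If $M_c=o(c^4)$ or $M_c=o(c^{7/2})$, respectively, Lemma 3.5 (i) gives $\mathcal N(\ell_c)\le C\delta^{1/2}+o_{\mathbb P}(1)$. As $\delta$ is arbitrary and $\mathcal N\le1$, Lemma 3.5 (ii) applies.

*Part (iii).* Let $M_c=o(c^{3/2})$. For $k\in W$ put
$$\ell^{(k)}(v)=\sqrt c\,(a_{k+1}-a_k),\qquad\tilde\ell^{(k)}(v)=\sqrt c\,\Big(a_{k+1}-\frac{\alpha_{k+1}}{\alpha_k}a_k\Big).$$
Apply Lemma 3.3 (ii) to the function rising linearly from 0 to 1 on $[\alpha_k,\alpha_{k+1}]$ and constant elsewhere. It gives $\|\ell^{(k)}\|_*^2\ge\kappa c\Delta_k\ge\kappa E_k$.

Fix $L\ge1$ and let $W'=\{k\in W:E_k\le L\}$. For $k\in W'$ we have $\|\ell^{(k)}-\tilde\ell^{(k)}\|_*\le CLc^{-1/2}$. Moreover $\tilde\ell^{(k)}(u_S)$ vanishes unless $S$ cuts $k$, and then its square is at most $4c$.

If $S$ cuts exactly $r\ge1$ indices of $W'$, then $\|u_S\|^2\ge\kappa rc/L$ by (3.8). Therefore
$$\sum_{k\in W'}\frac{\tilde\ell^{(k)}(u_S)^2}{\|u_S\|^3}\le\frac{Crc}{(rc/L)^{3/2}}\le CL^{3/2}c^{-1/2}.$$
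This bound does not depend on $S$, so $\sum_{k\in W'}\mathcal D(\tilde\ell^{(k)})\le CL^{3/2}c^{-1/2}$ for any weights. By Lemma 3.5 (i) and Schwarz's inequality,
$$\frac1{|W|}\sum_{k\in W}\mathcal N(\ell^{(k)})\le\frac{|W\setminus W'|}{|W|}+CLc^{-1/2}+C(L^{3/2}M_cc^{-3/2})^{1/2}=e^{-L}+o_{\mathbb P}(1).$$
Since $L$ is arbitrary, the expectation of the left side tends to zero. Hence there are nonrandom $k_c\in W$ with $\mathbb E\mathcal N(\ell^{(k_c)})\to0$, and Lemma 3.5 (ii) applies. $\square$

### 3.5. Upper bounds

Short jumps are unlikely where the drift $U_S(h)$ is large. We handle this by tilting $\pi$ towards a convex set on which all the drifts are bounded. The problem then reduces to linear algebra.

Put $\rho_S=1+\|u_S\|$. Lemma 3.3 (ii) with $g(z)=\max\{z,0\}$ gives $\rho_J\le C$.

**LEMMA 3.6 (Reduction to a decomposition).** *Consider a single-deletion or the nested procedure, with $w_J>0$. Suppose that every $v=(a,b)$ has a decomposition $(a,0)=\sum_{S:w_S>0}t_Su_S$ with*
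$$\frac{|b|^2}{w_J}+\sum_{S:w_S>0}\frac{t_S^2\rho_S^3}{w_S}\le T\|v\|^2. \tag{3.9}$$
*Then for $R\ge1$ and $|\psi|\le1$,*
$$\mathbb E_\theta\Big\{\frac1M\sum_{m=0}^{M-1}\psi(h_m)-\pi(\psi)\Big\}^2\le Ce^{CR^2}(T/M)^{1/2}+C/R .$$

PROOF. All sets $S$ below have $w_S>0$, and the geometry is that of $\|\cdot\|$.

*Step 1: the good set.* Put $K=\{h:\max_S|U_S(h)|\le R\}$, a closed convex set depending on $\Xi$. The Gaussian family $(U_S(h_0))_S$ has the covariance of $(\mathbb E[\zeta\mid x,y_S])_S$.

For nested sets it has independent increments, so Doob's inequality bounds $\mathbb E_\theta\max_S|U_S(h_0)|^2$ by $4\operatorname{tr}\Gamma$. For single deletions,
$$\sum_k\mathbb E_\theta|U_J(h_0)-U_{J\setminus\{k\}}(h_0)|^2\le\sum_k\mathbb E[\,|\zeta|^2;\,y\in\{k,k+1\}]\le2\operatorname{tr}\Gamma .$$
In both cases,
$$\mathbb E_\theta\{1-\pi(K)\}\le C/R^2. \tag{3.10}$$

*Step 2: tilting.* Fix $\Xi$ with $K\ne\emptyset$. Let $F$ be the convolution of $\operatorname{dist}(\cdot,K)^2$ with a smooth symmetric probability density supported in the unit ball. Both $\operatorname{dist}(h,K)^2$ and $\|h\|^2-\operatorname{dist}(h,K)^2$ are convex. Hence
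$$0\le F''\le2\,\mathrm{Id},\qquad F\ge\operatorname{dist}(\cdot,K)^2,\qquad F\le1\text{ on }K .$$

Since $|\eta^\top B_S^\top I_Sv|\le(\eta^\top\Gamma\eta)^{1/2}\|v\|$, each $U_S$ is $C$-Lipschitz. Thus $|U_S|^2\le2R^2+CF$. Also $\Gamma^{-1}\le\Psi_S\le2\Gamma^{-1}$. So there is a constant $C_0=C_0(G,\beta)$ with
$$q_S(h,\eta)\ge\kappa e^{-CR^2}e^{-C_0F(h)}\qquad(|\eta|\le2).$$
The density $\nu=\pi e^{-C_0F}$ satisfies the assumptions of Section 2 with $\Lambda=1+2C_0$. By Lemma 3.2 (i),
$$\sum_Sw_S\int_{|\eta|\le2}D(B_S\eta)\,d\eta\le Ce^{CR^2}\mathcal E(f). \tag{3.11}$$

*Step 3: from jumps to lines.* Let $u=B_S\eta_0$ with $|\eta_0|\le1$ and $\|u\|\le1$. For $|s|\le1$, apply Lemma 2.2 (ii) to $su$ and $v=B_S(t,b)$, and average over $|t|\le1/\rho_S$, $|b|\le1$. This region has volume $\kappa/\rho_S$, and $\|v\|\le C$ on it. Together with Lemma 2.2 (i), we obtain
$$\|u\|^2\operatorname{Var}_uf\le C\rho_S\int_{|\eta|\le2}D(B_S\eta)\,d\eta . \tag{3.12}$$

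*Step 4: combining the lines.* Take the vectors $u_S/\rho_S$ with weights $w_S/\rho_S$. Add the $p$ vectors $(0,\kappa e_i)=B_J(0,\kappa e_i)$ with weights $w_J/\rho_J$, where $e_i$ is the standard basis and $\kappa$ is small enough for (3.12).

Pair the decomposition of $v$ with $v$ itself. Schwarz's inequality and (3.9) give
$$\|v\|^2\le T\Big\{\sum_S\frac{w_S}{\rho_S^3}\langle u_S,v\rangle^2+w_J\sum_{i=1}^p\langle(0,e_i),v\rangle^2\Big\}.$$
So Lemma 2.1 applies with $CT$ in place of $T$. By (3.11) and (3.12), $\operatorname{Var}_\nu f\le Ce^{CR^2}T\mathcal E(f)$.

Since $\pi\le e^{C_0}\nu$ on $K$, every $|f|\le1$ satisfies
$$\operatorname{Var}_\pi f\le Ce^{CR^2}T\mathcal E(f)+4\{1-\pi(K)\}.$$
This is trivially true when $K$ is empty. Apply Lemma 2.3 (ii), integrate over $\Xi$, and use (3.10). $\square$

**PROPOSITION 3.2.** *The upper bounds in Theorem 3.1 hold.*

PROOF. It suffices to verify (3.9) with $T=O_{\mathbb P}(T_c)$, where $T_c$ is the asserted order. Indeed, if $M_c/T_c\to\infty$, then (3.6) and Lemma 3.6 give $\limsup_c\mathcal R_c(M_c)\le\mathbb E\min\{4,C/R\}$, and we let $R\to\infty$.

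*Parts (i) and (ii).* With $t_k=a_k/\alpha_k$, we have
$$(a,0)=\Big(\sum_{k\in J}t_k\Big)u_J-\sum_{k\in J}t_ku_{J\setminus\{k\}}.$$
Lemma 3.3 (i) gives $t_k^2\le C\alpha_k^{-1}e^{\alpha_k^2/2+C\alpha_k}\|v\|^2$. By Lemma 3.4, $\sum|t_k|\le O_{\mathbb P}(c)\|v\|$, uniformly in $v$.

Apply Lemma 3.3 (ii) to the tent function centered at $\alpha_k$ with height $\alpha_k$ and half-width $\tau_k$. This gives
$$\rho_{J\setminus\{k\}}\le C+C\alpha_ke^{-\alpha_k^2/4+C\alpha_k}\tau_k^{-1/2}.$$
Since $r^2e^{-r^2/4+Cr}$ is bounded,
$$t_k^2\rho_{J\setminus\{k\}}^3\le Ct_k^2+C\tau_k^{-3/2}\|v\|^2 .$$
In both procedures all the weights are at least $1/(2c)$. Hence (3.9) holds with
$$T=O_{\mathbb P}(c^3)+C\sum_{k\in J}\frac{\tau_k^{-3/2}}{w_{J\setminus\{k\}}}.$$
By Lemma 3.4, the sum is $O_{\mathbb P}(c^4)$ for uniform weights. For (3.1) it is at most $2(\sum_k\tau_k^{-3/4})^2=O_{\mathbb P}(c^{7/2})$.

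*Part (iii).* Here $S_{c-1}=J$ and $(a,0)=\sum_{k\in J}t_ku_{S_k}$, where
$$t_k=\frac{a_k}{\alpha_k}-\frac{a_{k+1}}{\alpha_{k+1}}\quad(k\le c-2),\qquad t_{c-1}=\frac{a_{c-1}}{\alpha_{c-1}}.$$
The gain comes from the following Helmert-type identity, which is checked by induction on $j\in J$:
$$\sum_{k=1}^{j-1}\frac{(a_{k+1}-a_k)^2}{\Delta_k}=\frac{a_j^2}{\alpha_j}+\sum_{k=2}^{j-1}\frac{\alpha_k\alpha_{k+1}}{\Delta_k}\,t_k^2 .$$
Group the indices by the integer $r$ with $r-1<\alpha_{k+1}\le r$. The identity and Lemma 3.3 (i) give
$$\sum_{k=2}^{c-2}\frac{t_k^2}{\sigma_k}\le C\sum_{r\ge1}e^{-2(r-1)^2/3}e^{r^2/2+Cr}\|v\|^2\le C\|v\|^2. \tag{3.13}$$

Next apply Lemma 3.3 (ii) to the function that equals $z$ on $[0,\alpha_k]$ and then falls linearly to zero over a length $\min\{1,\Delta_k\}$. This gives
$$\rho_{S_k}\le C+C\alpha_ke^{-\alpha_k^2/4+C\alpha_k}\min\{1,\Delta_k\}^{-1/2}.$$
If $\Delta_k\ge1$, the right side is at most $C$. If $\Delta_k<1$, then $\sigma_k\le e^{2(\alpha_k+1)^2/3}\Delta_k/\alpha_k^2$. Since $2/3<3/4$, in both cases
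$$\sigma_k\rho_{S_k}^3\le C(\sigma_k+\Delta_k^{-1/2}).$$
By (3.2), (3.13) and Lemma 3.4,
$$\sum_{k=2}^{c-2}\frac{t_k^2\rho_{S_k}^3}{w_{S_k}}\le C\sum_{j=2}^{c-2}(\sigma_j+\Delta_j^{-1/2})\,\|v\|^2=O_{\mathbb P}(c^{3/2})\|v\|^2 .$$
Finally $w_J=1/2$, and $|b|^2+t_{c-1}^2\rho_J^3\le O_{\mathbb P}(c^{4/3})\|v\|^2$ by Lemmas 3.3 and 3.4. Thus $T=O_{\mathbb P}(c^{3/2})$. $\square$

Propositions 3.1 and 3.2 prove Theorem 3.1.

## 4. Many covariates

We now fix $c\ge4$ and let $p$ grow, keeping the same form of prior. An $S$-step proposes the thresholds and $\beta$ together, using a model that has lost information about $\beta$. This causes a second obstruction.

**THEOREM 4.1.** *For each $p$, let $G$ be supported in the unit ball of $\mathbb R^p$ with $\Sigma$ nonsingular, and take any merging procedure. Put $\varphi(\theta)=\alpha_3/\alpha_2$. If $\log M_p=o(p)$, then for every $\delta>0$,*
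$$\lim_{p\to\infty}\limsup_{n\to\infty}\,\mathbb P_n\Big(\max_{m\le M_p}\sqrt n\,|\varphi(\theta_m)-\varphi(\theta_0)|\ge\delta\Big)=0 .$$
*On the other hand, the standard deviation of the limiting posterior law of $\sqrt n\{\varphi(\theta)-\varphi(\hat\theta_n)\}$ is bounded away from zero in prior probability, uniformly in $p$.*

PROOF. Let $S\ne J$ and choose $k\in J\setminus S$, so that $I-I_S\ge I-I_{J\setminus\{k\}}$. Given $\beta^\top x=m$, let $P_j$ be the probability of $y=j$ and let $\bar\varepsilon_j$ be the conditional mean of $\varepsilon$ on that event. Put
$$\omega_k(m)=\frac{P_kP_{k+1}}{P_k+P_{k+1}}(\bar\varepsilon_{k+1}-\bar\varepsilon_k)^2 .$$
This function is continuous and positive. It is at most 1, being a component of the variance of $\varepsilon$.

The quadratic form $I-I_{J\setminus\{k\}}$ is the mean conditional variance of the score given $(x,y_{J\setminus\{k\}})$. By (3.3), the quantity $s^2$ in Lemma 3.2 (ii) therefore satisfies
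$$s^2\ge\int\omega_k(\beta^\top x)\{b^\top x+t\chi(x)\}^2G(dx)$$
for a bounded function $\chi$ that does not depend on $\eta$. Let $\Omega=\int\omega_k(\beta^\top x)xx^\top G(dx)$, so that $0<\Omega\le\Sigma$.

By (3.4), the proposal $b$ has law $N(t\beta,2\Sigma^{-1})$ given $t$. Completing the square in $b$ bounds the acceptance probability of the $S$-step by
$$\det(\mathrm{Id}+\tfrac12\Sigma^{-1}\Omega)^{-1/2}\le\exp\{-\operatorname{tr}(\Sigma^{-1}\Omega)/6\},$$
where we used $\log(1+\lambda/2)\ge\lambda/3$ on $[0,1]$.

The measure $\tilde G(dx)=p^{-1}x^\top\Sigma^{-1}x\,G(dx)$ is a probability measure on the unit ball. Put $L^2=2\int(\beta^\top x)^2\tilde G(dx)$. Then $\mathbb EL^2\le2$ and $\tilde G(|\beta^\top x|\le L)\ge1/2$. Hence
$$\operatorname{tr}(\Sigma^{-1}\Omega)=p\int\omega_k(\beta^\top x)\,\tilde G(dx)\ge\frac p2A_p,\qquad A_p:=\min_{k\in J}\min_{|m|\le L}\omega_k(m).$$
The law of $\alpha$ does not depend on $p$, so $1/A_p$ is tight.

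By stationarity, the probability that the limit chain accepts some step with $S\ne J$ during $M_p$ iterations is at most $\mathbb E\min\{1,M_pe^{-pA_p/12}\}$. This tends to zero. The derivative of $\varphi$ vanishes on the range of $B_J$, so Lemma 3.1 and the delta method give the first claim.

For the second, let $v$ be the coordinate vector of $\alpha_3$. Formula (3.3) with a tent function gives $\|v\|^2\le2(1+\tau_3^{-2})$. The limiting standard deviation is thus at least $\alpha_2^{-1}\{2(1+\tau_3^{-2})\}^{-1/2}$, whose law does not depend on $p$. $\square$

## 5. Discussion

Local non-degeneracy can coexist with a large dependence on the size of the model. In the setting of Theorem 3.1, reweighting the steps of HPX-DA-MH saves a factor $c^{1/2}$. Nested merging saves a further factor $c^2$, with the same four operations in each iteration. No other random choice of merged models does better in order.

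The three orders hold for a parameter drawn from the stated prior. In particular, the exponent 4 comes from the narrowest categories that this prior produces. All our limits take $n\to\infty$ first and start from the posterior. We have not determined how large $n$ must be relative to $c$ or $p$, and we have not studied burn-in.

The lower bounds concern random scans of the untuned $S$-steps. They do not cover deterministic scans, or tuned proposals such as that of Cowles (1996). To beat $c^{3/2}$, or the exponential dependence on $p$, one must therefore change the step or the scan, not only the merged models and their probabilities.
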